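# One Exponential Variable: Simplifying the Convergence Proof of ReZero by Comparison and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) is the planning component of AlphaZero, MuZero and their successors. ReZero makes it cheaper by scoring one child of the root with a previously computed value, and its main theorem shows that visits still concentrate on the optimal child. The published proof estimates a single and a double exponential sum by separate calculations. We give a simpler proof that needs neither calculation. Specifically, we compare every estimation error with the same exponential random variable. What remains is to count the integer points of an interval and of a rectangle. This yields all three finite-time bounds of the theorem, with smaller constants and no further assumptions. We also make explicit an initialization condition used in the original proof, and show that it cannot be omitted.

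## 1 Introduction

Planning by tree search underlies many successful reinforcement learning agents, including AlphaZero (Silver et al., 2017) and MuZero (Schrittwieser et al., 2020). These agents act on, and learn from, the visit counts at the root. A change to the search rule therefore calls for a guarantee that sub-optimal actions still receive a vanishing share of the visits.

ReZero (Xuan et al., 2024) makes such a change. It gives one child a fixed value estimate and skips the search below that child. Theorem 1 of that paper supplies the guarantee in a non-stationary bandit model, in the form of three explicit bounds on expected visit counts.

However, the proof of these bounds involves two separate calculations. Overestimation of a sub-optimal arm is handled by a lemma that truncates a sum and compares its tail with an integral. Underestimation of the optimal arm leads to a double sum, which is factorized and then bounded by a geometric series and a second integral.

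In this paper, we replace both calculations with one observation. The expected number of events that occur depends only on their individual probabilities. To bound it, we may therefore let a single random variable drive all the estimation errors. Our contributions are the following:

- We prove the ReZero theorem from linearity of expectation, the AM–GM inequality and two moments of the exponential distribution. Appendix A contains the whole proof and relies on no cited result.
- We obtain smaller constants in all three bounds. The same proof covers the unmodified AlphaZero rule and sufficiently light polynomial tails.
- We account explicitly for the time before the optimal arm is first visited, and show by example that this is necessary.

## 2 Related Work

### 2.1 Analysis of MCTS-based Algorithms

Kocsis and Szepesvári (2006) analyzed the nodes of a search tree as non-stationary bandits. Shah et al. (2019) argued that exponential concentration is unlikely to hold inside a tree, and developed an analysis based on polynomial concentration. Grill et al. (2020) related the visit distribution of AlphaZero to regularized policy optimization. The work closest to ours is Appendix A of Xuan et al. (2024), which is the only earlier proof of their theorem that we know. We keep its decomposition of the visits, its indexing of events by sample size, and its treatment of the fixed estimate. We replace its two main estimates.

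### 2.2 Proof Techniques

Splitting the visits at the level $\mu_1-\varepsilon$ is standard for index policies; see Lattimore and Szepesvári (2020, Theorem 8.1). Krishnamurthy (2025) reduces several bandit proofs to deterministic arguments on one high-probability event, for algorithms whose bonus is a confidence radius. Our argument also ends deterministically, but it uses no such event. Bounding a sum of tail probabilities by a moment of one dominating variable is a classical device in strong laws of large numbers; see, for example, Adler and Rosalsky (1987). Our contribution is to apply this device to the AlphaZero bonus.

## 3 Preliminaries

### 3.1 The Root as a Bandit

Each child of the root is an arm. Let $\hat\mu_{js}$ be the average of the first $s$ samples of arm $j$, and let $\mu_j$ be its limiting mean. The model of Xuan et al. (2024, Equation 2) assumes a constant $C>0$ such that, for all arms $j$, integers $s\ge1$ and reals $x>0$,

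$$
\mathbb P(\hat\mu_{js}-\mu_j\ge x)\le e^{-sx^2/C^2}
\quad\text{and}\quad
\mathbb P(\mu_j-\hat\mu_{js}\ge x)\le e^{-sx^2/C^2}. \tag{1}
$$

Neither independence nor stationarity is assumed. Arm $1$ is optimal, and $\Delta_i=\mu_1-\mu_i$. The prior scores are $P_j\ge0$, with $P_1>0$; any exploration constant is absorbed into them.

### 3.2 Selection with a Reused Value

The search runs for $n$ rounds, and $T_j(t)$ is the number of selections of arm $j$ in the first $t$ rounds. At most one arm is *reused*, which means that its $n$-sample mean is known before the search starts. If the reused arm is optimal, we label it $1$. For $0\le t<n$, define

$$
I_j(t)=
\begin{cases}
\hat\mu_{jn}, & j\text{ is reused},\\[4pt]
\hat\mu_{j,T_j(t)}+\dfrac{P_j\sqrt t}{1+T_j(t)}, & \text{otherwise}.
\end{cases} \tag{2}
$$

Round $t+1$ selects an arm $A_{t+1}$ that maximizes $I_j(t)$, with ties broken arbitrarily. ReZero reuses one arm, and AlphaZero reuses none.

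An unvisited arm has a fixed default value $\hat\mu_{j0}\in(-\infty,+\infty]$. The original proof implicitly takes $\hat\mu_{j0}=0$. The choice $+\infty$ corresponds to trying unvisited arms first.

## 4 Method

Section 4.1 explains the comparison behind the proof. Section 4.2 states the theorem and relates it to the original statement.

### 4.1 Comparison with One Variable

Let $Z$ be exponentially distributed with mean $C^2$. The right-hand side of Equation 1 is exactly $\mathbb P(\sqrt{Z/s}\ge x)$. When bounding an expected count, we may thus replace the error after $s$ samples by $\sqrt{Z/s}$, using the same $Z$ for every $s$. By the AM–GM inequality,

$$
\sqrt{Z/s}\le a+\frac{Z}{4as}\qquad\text{for every }a>0. \tag{3}
$$

The last term decays like $1/s$, as does the bonus in Equation 2, so the two can be compared directly. After the replacement, a sub-optimal arm can look good only for $s$ in an interval. The optimal arm can look bad only for $(s,t)$ in a rectangle. The expected length and the expected area give the bounds.

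### 4.2 Theoretical Analysis

Given $\varepsilon>0$, let $\tau$ count the times at which the optimal arm would score below $\mu_1-\varepsilon$ if it were still unvisited:

$$
\tau=\#\{t\in\mathbb Z_{\ge0}:\hat\mu_{10}+P_1\sqrt t<\mu_1-\varepsilon\}
=\left\lceil\frac{\max(\mu_1-\varepsilon-\hat\mu_{10},\,0)^2}{P_1^2}\right\rceil .
$$

This number does not depend on $n$.

**Theorem 1.** *Assume Equation 1, and select arms by Equation 2. Let $i$ be a sub-optimal arm and let $\varepsilon\in(0,\Delta_i)$. If arm $1$ is reused, then*

$$
\mathbb E[T_i(n)]\le 1+\frac{2P_i\sqrt{n-1}}{\Delta_i-\varepsilon}+\frac{C^2}{(\Delta_i-\varepsilon)^2}+n\exp\Big(-\frac{n\varepsilon^2}{C^2}\Big). \tag{4}
$$

*If arm $i$ is reused, then*

$$
\mathbb E[T_i(n)]\le \tau+\frac{3C^6}{2\varepsilon^4P_1^2}+n\exp\Big(-\frac{n(\Delta_i-\varepsilon)^2}{C^2}\Big). \tag{5}
$$

*If neither of these two arms is reused, then*

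$$
\mathbb E[T_i(n)]\le 1+\tau+\frac{2P_i\sqrt{n-1}}{\Delta_i-\varepsilon}+\frac{C^2}{(\Delta_i-\varepsilon)^2}+\frac{3C^6}{2\varepsilon^4P_1^2}. \tag{6}
$$

*In every case, $\mathbb E[T_i(n)]/n\to0$ as $n\to\infty$.*

The proof is in Appendix A. Equation 6 also covers AlphaZero.

Theorem 1 of Xuan et al. (2024) states the same limit and the same three inequalities. It has additive constants $2,\ 1,\ 3$ in place of $1,\ \tau,\ 1+\tau$, and the coefficient $2$ in place of $3/2$. Its proof assumes $P_1\ge\mu_1$, as recorded in the notes of their Appendix A. With their default value $0$, this gives $\tau\le1$, so **Equations 4–6 imply the three original bounds**.

For $P_1<\mu_1$, those notes enlarge the additive constant using a time $t_0$ with $P_1\sqrt{t_0-1}>\mu_1$. Since $\tau\le t_0-1$, that version follows too. If unvisited arms are tried first, then $\tau=0$ and the original bounds hold for every $P_1>0$.

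## 5 Toy Case

The condition $P_1\ge\mu_1$ does not appear in the printed statement of the original theorem. Here we check that, with default value $0$, its second and third bounds need some such condition.

**Setup:** Let all rewards be deterministic, so that Equation 1 holds for every $C>0$. Take $\mu_1=1$, $\mu_2=1/2$, $P_1=0.01$, $n=100$ and $\varepsilon=1/4$. While arm $1$ is unvisited, its index stays below $0.1$.

**Results:** First suppose there are two arms and arm $2$ is reused. Then $T_2(100)=100$, whereas the second printed bound tends to $1$ as $C\to0$.

Next add a third arm with $\mu_3=0.01$, reuse that arm instead, and set $P_2=0.02$. Arm $3$ wins the first round and arm $2$ wins all the others. Thus $T_2(100)=99$, whereas the third printed bound tends to $3+0.16\sqrt{99}<5$.

The dependence on initialization in Equations 5 and 6 therefore comes from the selection rule itself.

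## 6 Conclusion and Limitation

We have proved the convergence theorem of ReZero, with smaller constants, by comparing all errors with one random variable and counting integer points. Like the original, the result concerns a single node and takes concentration as a hypothesis. It does not show that the values returned by a deep search tree satisfy this hypothesis. We also do not claim that the constants are optimal.

## References

A. Adler and A. Rosalsky. Some general strong laws for weighted sums of stochastically dominated random variables. *Stochastic Analysis and Applications*, 5, 1987.

J.-B. Grill, F. Altché, Y. Tang, T. Hubert, M. Valko, I. Antonoglou, and R. Munos. Monte-Carlo tree search as regularized policy optimization. arXiv:2007.12509, 2020.

L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *European Conference on Machine Learning*, 2006.

V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409, 2025.

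T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 588, 2020.

D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.

D. Silver et al. Mastering chess and shogi by self-play with a general reinforcement learning algorithm. arXiv:1712.01815, 2017.

C. Xuan, Y. Niu, Y. Pu, S. Hu, Y. Liu, and J. Yang. ReZero: Boosting MCTS-based algorithms by backward-view and entire-buffer reanalyze. arXiv:2404.16364, 2024.

## A Proof Materials

Throughout, $s$ and $t$ are integers. The variable $Z$ is exponential with $\mathbb E[Z]=C^2$, so $\mathbb E[Z^3]=6C^6$.

**Lemma A.** *Fix an arm $j$ and a sign, and put $w_s=\pm(\hat\mu_{js}-\mu_j)$. For any countable family of deterministic pairs $(s_k,x_k)$ with $s_k\ge1$ and $x_k\in\mathbb R$,*

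$$
\mathbb E\,\#\{k:w_{s_k}\ge x_k\}\le\mathbb E\,\#\{k:\sqrt{Z/s_k}\ge x_k\}.
$$

*Proof.* We have $\mathbb P(w_s\ge x)\le\mathbb P(\sqrt{Z/s}\ge x)$. For $x>0$ this is Equation 1, and for $x\le0$ the right-hand side is $1$. Sum over $k$. $\square$

**Proof for Theorem 1.** Put $\delta=\Delta_i-\varepsilon$ and $b=P_i\sqrt{n-1}$, and note that $\mu_1-\varepsilon=\mu_i+\delta$. Selecting arm $i$ requires $I_i(t)\ge I_1(t)$. Hence $T_i(n)\le U+V$, where

$$
U=\#\{0\le t<n: I_1(t)<\mu_1-\varepsilon\},\qquad
V=\#\{0\le t<n: A_{t+1}=i,\ I_i(t)\ge\mu_i+\delta\}.
$$

*A reused arm.* Its index is constant in $t$. Equation 1 therefore gives

$$
\mathbb E[U]\le ne^{-n\varepsilon^2/C^2}\ \text{ if arm $1$ is reused},\qquad
\mathbb E[V]\le ne^{-n\delta^2/C^2}\ \text{ if arm $i$ is reused}. \tag{7}
$$

*The interval.* Suppose arm $i$ is not reused. The times counted by $V$ have distinct values of $s=T_i(t)$, and those with $s\ge1$ satisfy $\hat\mu_{is}-\mu_i\ge\delta-b/s$. By Lemma A,

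$$
\mathbb E[V]\le1+\mathbb E\,\#\Big\{s\ge1:\sqrt{Z/s}\ge\delta-\frac bs\Big\}.
$$

By Equation 3 with $a=\delta/2$, every $s$ in this set satisfies $s\le 2b/\delta+Z/\delta^2$. Thus

$$
\mathbb E[V]\le1+\frac{2b}{\delta}+\frac{C^2}{\delta^2}. \tag{8}
$$

*The rectangle.* Suppose arm $1$ is not reused. At most $\tau$ of the times counted by $U$ have $T_1(t)=0$. Each remaining time has $t\ge s:=T_1(t)\ge1$ and, since $1+s\le2s$, satisfies $\mu_1-\hat\mu_{1s}\ge\varepsilon+P_1\sqrt t/(2s)$. Applying Lemma A to the family of all pairs $s,t\ge1$ gives

$$
\mathbb E[U]\le\tau+\mathbb E\,\#\Big\{(s,t):s,t\ge1,\ \sqrt{Z/s}\ge\varepsilon+\frac{P_1\sqrt t}{2s}\Big\}.
$$

Every pair in this set has $s\le Z/\varepsilon^2$. By Equation 3 with $a=\varepsilon$, it also has $t\le Z^2/(4\varepsilon^2P_1^2)$. Thus

$$
\mathbb E[U]\le\tau+\frac{\mathbb E[Z^3]}{4\varepsilon^4P_1^2}=\tau+\frac{3C^6}{2\varepsilon^4P_1^2}. \tag{9}
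$$

Now add the bounds on $\mathbb E[U]$ and $\mathbb E[V]$. Equations 7 and 8 give Equation 4, Equations 7 and 9 give Equation 5, and Equations 8 and 9 give Equation 6. For fixed $\varepsilon$ each bound is $O(\sqrt n)$, so $\mathbb E[T_i(n)]/n\to0$. $\square$

**Notes.** The same proof applies when the right-hand sides of Equation 1 are replaced by $\mathbb P(Z\ge sx^2)$, for any $Z\ge0$ with a finite third moment. In the bounds, $C^2$, $6C^6$ and $e^{-nx^2/C^2}$ become $\mathbb E[Z]$, $\mathbb E[Z^3]$ and $\mathbb P(Z\ge nx^2)$. The bounds remain $O(\sqrt n)$ by Markov's inequality.

For example, the concentration condition of Shah et al. (2019) with $\eta=1/2$ reads $\mathbb P(|\hat\mu_{js}-\mu_j|\ge z/\sqrt s)\le\beta z^{-\xi}$ for $z\ge1$, where $\beta>1$. It is covered whenever $\xi>6$, by taking $\mathbb P(Z\ge y)=\min(1,\beta y^{-\xi/2})$.
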